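# Self-adaptive inexact proximal point methods without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** In the inexact proximal point method of Hager and Zhang, the regularization parameter is $\mu_k=\beta\|\nabla f(x_k)\|^\eta$. Under a local error bound, convergence of order $1+\eta$ is known for $\eta\in(0,2)$ when $f$ or its set of minimizers is locally convex. For twice continuously differentiable $f$, we remove the convexity assumption, enlarge the relative tolerance from $\theta<1/\sqrt2$ to $\theta<1$, and obtain the optimal asymptotic error constant. Examples show that this result fails for $\theta\ge1$, for $\eta\ge2$, and for functions that only have a Lipschitz gradient. All three restrictions disappear if each inner iteration satisfies a standard descent condition. In that case, a continuously differentiable function satisfying a Łojasiewicz inequality with exponent $1/(1+q)$ yields gradient convergence of order $\eta+q$ whenever $\eta+q>1$. Finally, under the error bound and with a Lipschitz Hessian, a restarted nonlinear conjugate gradient method solves each subproblem near the solution in a bounded number of steps. For $\eta\in(0,1)$, the bound is the rank of the Hessian.

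**Keywords** Proximal point · Nonconvex optimization · Nonisolated minimizers · Łojasiewicz inequality · Conjugate gradient method

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and suppose that the problem

$$\min\{f(x):x\in\mathbb R^n\} \tag{1.1}$$

has a nonempty solution set $X$ and optimal value $f^*$. The minimizers need not be isolated. Given $x_k$ and $\mu_k>0$, the proximal point method [15, 19] obtains $x_{k+1}$ by approximately minimizing

$$F_k(x)=f(x)+\tfrac12\mu_k\|x-x_k\|^2 .$$

Hager and Zhang [8] accept $x_{k+1}$ when one of the following tests is passed:

(C1) $F_k(x_{k+1})\le f(x_k)$ and $\|\nabla F_k(x_{k+1})\|\le\mu_k\|\nabla f(x_k)\|$.

(C2) $F_k(x_{k+1})\le f(x_k)$ and $\|\nabla F_k(x_{k+1})\|\le\theta\mu_k\|x_{k+1}-x_k\|$.

Let $d(x)$ be the distance from $x$ to $X$. In their terminology, $f$ provides a local error bound at $\hat x\in X$ if, for some $\alpha>0$,

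$$f(x)-f^*\ge\alpha\,d(x)^2\quad\text{for all $x$ near }\hat x. \tag{1.2}$$

Their main result [8, Theorem 4.2] assumes (1.2), that $f$ is convex and twice continuously differentiable near $\hat x$, and that $\theta<1/\sqrt2$. For suitable $\mu_k$ and $x_0$, it gives convergence of the iterates and the estimate

$$d(x_{k+1})\le C\mu_k\,d(x_k). \tag{1.3}$$

The self-adaptive choice

$$\mu_k=\beta\|\nabla f(x_k)\|^\eta,\qquad\beta>0, \tag{1.4}$$

then has order $1+\eta$ for $\eta\in(0,2)$. The companion paper [7] works in Hilbert space. For tests of this kind, it obtains superlinear rates when either $f$ or $X$ is locally convex. Thus a curved solution set, such as a circle of minimizers, is not covered.

Much of the remaining theory relies on monotonicity of the gradient, on local monotonicity, or on hypomonotonicity of the inverse [9, 14, 19, 20]. Linear rates for weakly convex functions are given in [12]. General nonconvex functions are usually treated by combining a Łojasiewicz inequality with a sufficient decrease estimate and a relative error estimate [2, 5, 16]. For (C2), these two estimates give

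$$\|\nabla f(x_{k+1})\|\le(1+\theta)\mu_k\|x_{k+1}-x_k\|\le(1+\theta)\sqrt{2\mu_k(f(x_k)-f^*)}. \tag{1.5}$$

The factor $\mu_k$ of (1.3) has become $\sqrt{\mu_k}$, and the order drops to $1+\eta/2$. Our examples show that this loss can really occur. We prove three results that recover the full order without convexity.

1. *Arbitrary acceptable iterates* (Theorem 3.1). If $f$ is twice continuously differentiable near $\hat x$ and satisfies (1.2), then the local order is $1+\eta$ for all $\theta<1$ and $\eta\in(0,2)$. The asymptotic constant in (1.3) is optimal, and it is at most half the constant in [8].

2. *Iterates computed by a descent method* (Theorem 4.2 and Corollary 4.3). Suppose that the inner iteration starts at $x_k$ and that all its steps satisfy the descent condition of Absil, Mahony and Andrews [1]. Then a Lipschitz gradient and an error bound $\|\nabla f(x)\|\ge\sigma d(x)$ give local order $1+\eta$ for all $\theta\ge0$ and $\eta>0$. If we assume only that $f-f^*\le\kappa\|\nabla f\|^{1+q}$ near $\hat x$, with $q\in(0,1]$, then the gradients converge with order $\eta+q$ when $\eta+q>1$. This order is sharp.

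3. *Iterates computed by conjugate gradients* (Theorem 5.1). Suppose that (1.2) holds and that the Hessian is Lipschitz continuous near $\hat x$, with rank $r$ at $\hat x$. Near $\hat x$, a conjugate gradient method restarted every $m\ge r$ steps passes (C1), or (C2) with $\theta>0$, within $m\lfloor\eta\rfloor+r$ steps. Each step uses two gradients. Hence the convergence is superlinear also when measured in gradient evaluations.

The first result uses the near orthogonality of $\nabla f$ to $X$, which is closely related to an alignment lemma of Rebjock and Boumal [17, Lemma 2.14]. The second rests on a bound for the proximal step that does not involve $\mu_k$. A bound of the same form is known for exact proximal steps [3], and for descent steps applied to $f$ itself [1]. Here the steps decrease $F_k$, which may be nonconvex, and they may increase $f$.

The third result is a counterpart, for singular Hessians, of Cohen's $n$-step convergence theorem [4]. The closest work for nonisolated minimizers that we know is [18], where linear conjugate gradients are applied to Newton models in a trust region method. Other superlinear methods for degenerate problems that are based on Newton models appear in [11, 21]. The method studied here uses only values and gradients of $f$.

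Section 2 collects consequences of the error bound. Sections 3–5 prove the three results above, and Sect. 6 treats arbitrary starting points. Section 7 contains the examples.

### 1.1 Notation

The norm is Euclidean, and $\mathcal B_\rho(x)$ is the closed ball of radius $\rho$ about $x$. Gradients are column vectors. We write $g=\nabla f$, and $\bar x$ denotes a point of $X$ nearest to $x$. Also,

$$g_k=g(x_k),\qquad d_k=d(x_k),\qquad s_k=x_{k+1}-x_k .$$

If $g_k=0$, the method stops and we set $x_j=x_k$ for $j>k$. To treat the two tests together, we put $(\theta,\omega)=(0,1)$ for (C1) and $\omega=0$ for (C2). Either test implies

$$\|g_{k+1}\|\le\mu_k\big((1+\theta)\|s_k\|+\omega\|g_k\|\big). \tag{1.6}$$

## 2 Preliminaries

The following lemma takes the place of convexity in Sect. 3.

**Lemma 2.1** *Let $\mathcal B$ be a ball on which $f$ is twice continuously differentiable and the inequality in (1.2) holds. Suppose that $\|\nabla^2f-H\|\le\epsilon<\alpha$ on $\mathcal B$ for a symmetric matrix $H$. If $y,\bar y\in\mathcal B$ and $z\in X\cap\mathcal B$, then*

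$$g(y)^{\mathsf T}(y-\bar y)\ge2(\alpha-\epsilon)d(y)^2,\qquad\|g(y)\|\ge2(\alpha-\epsilon)d(y), \tag{2.1}$$

$$|g(y)^{\mathsf T}(z-\bar y)|\le\frac{\epsilon}{\alpha-\epsilon}\|g(y)\|\,\|z-\bar y\|. \tag{2.2}$$

*Proof* Put $e=y-\bar y$ and $w=z-\bar y$. Since $g$ vanishes on $X$, integration of the Hessian gives

$$\|g(y)-He\|\le\epsilon\|e\|,\qquad\|Hw\|\le\epsilon\|w\| .$$

By (1.2) and Taylor's theorem, $\alpha\|e\|^2\le\frac12e^{\mathsf T}He+\frac12\epsilon\|e\|^2$. Therefore

$$g(y)^{\mathsf T}e\ge e^{\mathsf T}He-\epsilon\|e\|^2\ge2(\alpha-\epsilon)\|e\|^2,$$

which yields (2.1). The symmetry of $H$ gives

$$|g(y)^{\mathsf T}w|\le|e^{\mathsf T}Hw|+\epsilon\|e\|\|w\|\le2\epsilon\|e\|\|w\| .$$

Bounding $\|e\|$ by (2.1), we obtain (2.2). □

In Sect. 5 we also need a known result.

**Proposition 2.2** (Rebjock and Boumal [17, Propositions 2.4 and 2.8, Corollary 2.17]) *If $f$ is twice continuously differentiable near $\hat x\in X$ and (1.2) holds, then $X$ is a $C^1$ submanifold near $\hat x$. At each $z\in X$ near $\hat x$, its tangent space is the null space of $\nabla^2f(z)$.*

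In particular, $\nabla^2f(z)$ has constant rank for these $z$. By continuity, its positive eigenvalues are bounded away from zero for $z\in X$ near $\hat x$.

Finally, $f$ satisfies the Kurdyka–Łojasiewicz inequality at a point $z$ if, for some $\rho>0$,

$$\varphi'(f(x)-f(z))\,\|g(x)\|\ge1\quad\text{whenever }x\in\mathcal B_\rho(z)\text{ and }f(x)>f(z). \tag{2.3}$$

Here $\varphi:[0,\infty)\to[0,\infty)$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ has a positive continuous derivative on $(0,\infty)$. This inequality holds at every point when $f$ is definable in an o-minimal structure, for instance when $f$ is semialgebraic [10].

If $f$ is real analytic, then by Łojasiewicz's theorem [13], for every $z$ there are $q\in(0,1]$ and $\kappa,\rho>0$ such that

$$f(x)-f(z)\le\kappa\|g(x)\|^{1+q}\quad\text{for all }x\in\mathcal B_\rho(z). \tag{2.4}$$

## 3 Convergence analysis for arbitrary acceptable iterates

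In this section nothing is assumed about how $x_{k+1}$ is computed. We take $\mu_k=\mu(x_k)$, where $\mu(x)>0$ whenever $g(x)\ne0$.

**Theorem 3.1** *Suppose that the iterates satisfy* (C1), *or* (C2) *with $0\le\theta<1$, and that the following hold:*

(A1) *The error bound (1.2) holds at $\hat x\in X$.*

(A2) *$f$ is twice continuously differentiable near $\hat x$.*

(A3) *$\mu(x)\le\bar\mu$ near $\hat x$, and $\gamma=\bar\mu\Lambda/\alpha<1$ for some*

$$\Lambda>\tfrac12\big(1+\theta+\omega\|\nabla^2f(\hat x)\|\big).$$

(A4) *$d(x)^2/\mu(x)\to0$ as $x\to\hat x$ with $x\notin X$.*

*Then there is a constant $\tau$ such that, for every $x_0$ sufficiently close to $\hat x$, the iterates converge to some $x^*\in X$ and satisfy*

$$d_{k+1}\le\frac{\Lambda\mu_k}{\alpha}\,d_k,\qquad\|x_k-x^*\|\le\frac{\tau}{1-\gamma}\,d_k\le\frac{\tau\gamma^k}{1-\gamma}\,d_0 . \tag{3.1}$$

*Proof* Let $H=\nabla^2f(\hat x)$. For $\epsilon\in(0,\alpha)$, define

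$$L=\|H\|+\epsilon,\qquad\delta=\frac{2\epsilon}{\alpha-\epsilon},\qquad\tau=\frac{1+\delta+\omega L}{1-\theta-\delta}.$$

By (A3), we can fix $\epsilon$ so small that $\theta+\delta<1$ and

$$\frac{(1+\theta)(1+\delta+\delta\tau)+\omega L}{2(\alpha-\epsilon)}\le\frac\Lambda\alpha . \tag{3.2}$$

Choose $\rho$ so that (1.2), $\mu\le\bar\mu$, and $\|\nabla^2f-H\|\le\epsilon$ hold on $\mathcal B_{4\rho}(\hat x)$. By (A4), there is $\rho'\in(0,\rho]$ with $Ld(x)^2/\mu(x)\le\rho^2$ on $\mathcal B_{\rho'}(\hat x)\setminus X$.

Consider a step from $x_k\in\mathcal B_{\rho'}(\hat x)\setminus X$. Since $\bar x_k\in\mathcal B_{2\rho}(\hat x)$, we have $\|g_k\|\le Ld_k$. The condition $F_k(x_{k+1})\le f(x_k)$ gives

$$\mu_k\|s_k\|^2\le2(f(x_k)-f^*)\le Ld_k^2 .$$

Hence $\|s_k\|\le\rho$, so $x_{k+1}\in\mathcal B_{2\rho}(\hat x)$ and $\bar x_{k+1}\in\mathcal B_{4\rho}(\hat x)$. Thus Lemma 2.1 applies with $y=x_{k+1}$ and $z=\bar x_k$.

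Let $u=g_{k+1}/\|g_{k+1}\|$, with $u=0$ if $g_{k+1}=0$. Put $P=-u^{\mathsf T}s_k$ and $P_+=\max\{P,0\}$. We write

$$-s_k=(x_k-\bar x_k)+(\bar x_k-\bar x_{k+1})-(x_{k+1}-\bar x_{k+1}).$$

Since $d_{k+1}\le d_k+\|s_k\|$, the middle term has norm at most $2(d_k+\|s_k\|)$. Take the inner product with $u$, and apply (2.2) to the middle term and (2.1) to the last. This gives

$$P_+\le d_k+\delta(d_k+\|s_k\|). \tag{3.3}$$

The projection of $-s_k$ onto the ray generated by $g_{k+1}$ is $P_+u$. Together with the acceptance test, this implies

$$\|s_k\|-P_+\le\|s_k+P_+u\|\le\|s_k+g_{k+1}/\mu_k\|\le\theta\|s_k\|+\omega Ld_k .$$

Combining this with (3.3), we obtain

$$\|s_k\|\le\tau d_k,\qquad P_+\le(1+\delta+\delta\tau)d_k . \tag{3.4}$$

Next, we claim that

$$\|g_{k+1}\|/\mu_k\le(1+\theta)P_++\omega Ld_k . \tag{3.5}$$

We may assume $g_{k+1}\ne0$. For (C1), the claim follows from

$$\|g_{k+1}\|/\mu_k-P=u^{\mathsf T}(s_k+g_{k+1}/\mu_k)\le Ld_k.$$

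For (C2), split $s_k+g_{k+1}/\mu_k$ into components parallel and orthogonal to $u$. Since $|P|\le\|s_k\|$,

$$(\|g_{k+1}\|/\mu_k-P)^2\le P^2-(1-\theta^2)\|s_k\|^2\le\theta^2P^2 .$$

Hence $\|g_{k+1}\|/\mu_k\le P+\theta|P|\le(1+\theta)P_+$, which proves (3.5). Now (2.1), (3.2), (3.4) and (3.5) yield

$$d_{k+1}\le(\Lambda\mu_k/\alpha)\,d_k\le\gamma d_k . \tag{3.6}$$

The bounds $\|s_k\|\le\tau d_k$ and (3.6) are trivial if $x_k\in X$.

Suppose that $(1+\tau/(1-\gamma))\|x_0-\hat x\|\le\rho'$. If $x_0,\dots,x_k$ lie in $\mathcal B_{\rho'}(\hat x)$, then

$$\|x_{k+1}-\hat x\|\le\|x_0-\hat x\|+\tau\sum_{j=0}^k\gamma^jd_0\le\rho' .$$

By induction, all the iterates lie in this ball, and $\sum_{j\ge k}\|s_j\|\le\tau d_k/(1-\gamma)$. The iterates therefore converge and satisfy (3.1). Their limit lies in $X$ since $d_k\to0$. □

*Remark* Condition (A4) is condition (4.23) of [8], which is used there to verify the hypothesis on $x_0$. For the choice (1.4) with $\eta\in(0,2)$, both (A3) and (A4) hold automatically, by continuity of $g$ and (2.1). Since $\|g_k\|\le Ld_k$, (3.1) then gives

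$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{1+\eta}. \tag{3.7}$$

In [8], the constant is $\Lambda=(1+\theta)/\sqrt{1-2\theta^2}$ for (C2). For (C1) it is $\Lambda=L+\sqrt{1+2L^2}$, where $L$ is a Lipschitz constant for $g$. Example 7.4 shows that the lower limit for $\Lambda$ in (A3) cannot be reduced.

## 4 Convergence analysis for descent iterates

We now use the fact that, in practice, $x_{k+1}$ is found by a descent method started at $x_k$. The following is the condition of [1], applied to the subproblem.

(D) There is $c\in(0,1]$ such that, for each $k$, there are points $x_k=y_0,y_1,\dots,y_N=x_{k+1}$ with

$$F_k(y_j)-F_k(y_{j+1})\ge c\,\|\nabla F_k(y_j)\|\,\|y_{j+1}-y_j\|,\qquad0\le j<N .$$

The number $N$ may depend on $k$ and need not be bounded.

For example, let $y_{j+1}=y_j+t_jp_j$ with $t_j>0$, and put $h_j=\nabla F_k(y_j)$. Suppose that

$$h_j^{\mathsf T}p_j\le-c_1\|h_j\|^2,\qquad\|p_j\|\le c_2\|h_j\|,\qquad F_k(y_{j+1})\le F_k(y_j)+c_3t_jh_j^{\mathsf T}p_j,$$

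where $c_1,c_2>0$ and $c_3\in(0,1)$. Then (D) holds with $c=c_1c_3/c_2$. These line search conditions are imposed on the first inner step in [8, Sect. 5]. Here they are needed at every inner step.

The next proposition bounds the proximal step independently of $\mu_k$ and of the acceptance test. Since $f(y_j)$ need not be monotone, the proof works with auxiliary values that decrease from $f(x_k)$ to $f(x_{k+1})$.

**Proposition 4.1** *Suppose that (2.3) holds at $z$, that step $k$ satisfies* (D), *and that $f(x_{k+1})\ge f(z)$. Write $\varphi_i=\varphi(f(x_i)-f(z))$. If $\|x_k-z\|+\varphi_k/c\le\rho$, then*

$$c\,\|x_{k+1}-x_k\|\le\varphi_k-\varphi_{k+1}. \tag{4.1}$$

*Proof* We may assume $f(z)=0$. Define

$$R_j=\min\Big\{\|s_k\|,\ \max_{i\le j}\|y_i-x_k\|\Big\},\qquad v_j=F_k(y_j)-\tfrac12\mu_kR_j^2 .$$

The $R_j$ are nondecreasing, with $R_0=0$ and $R_N=\|s_k\|$. The $v_j$ are nonincreasing, with $v_0=f(x_k)$ and $v_N=f(x_{k+1})\ge0$. It suffices to prove by induction that

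$$cR_j\le\varphi(v_0)-\varphi(v_j). \tag{4.2}$$

This is clear for $j=0$, and it passes from $j$ to $j+1$ when $R_{j+1}=R_j$.

Suppose that (4.2) holds for $j$ and that $R_{j+1}>R_j$. Then $R_j<\|s_k\|$, and the definition of $R_j$ gives

$$\|y_j-x_k\|\le R_j<R_{j+1}\le\|y_{j+1}-x_k\| .$$

It follows that

$$R_{j+1}-R_j\le\|y_{j+1}-y_j\|,\qquad f(y_j)\ge v_j>v_{j+1}\ge0,\qquad\|g(y_j)\|\le\|\nabla F_k(y_j)\|+\mu_kR_j .$$

Using (D) and $c\le1$, we find

$$
\begin{aligned}
v_j-v_{j+1}&=F_k(y_j)-F_k(y_{j+1})+\tfrac12\mu_k(R_{j+1}^2-R_j^2)\\
&\ge\big(c\|\nabla F_k(y_j)\|+\mu_kR_j\big)(R_{j+1}-R_j)\\
&\ge c\,\|g(y_j)\|\,(R_{j+1}-R_j).
\end{aligned}
$$

By (4.2), $\|y_j-z\|\le\|x_k-z\|+R_j\le\rho$, so (2.3) applies at $y_j$. The concavity of $\varphi$ now gives

$$\varphi(v_j)-\varphi(v_{j+1})\ge\varphi'(v_j)(v_j-v_{j+1})\ge\varphi'(f(y_j))(v_j-v_{j+1})\ge c(R_{j+1}-R_j).$$

Adding this to (4.2) completes the induction. □

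**Theorem 4.2** *Suppose that the iterates satisfy* (D), *and either* (C1) *or* (C2) *with any $\theta\ge0$. Assume the following:*

(B1) *Inequality (2.4) holds at $z$ with constants $q\in(0,1]$, $\kappa$ and $\rho$.*

(B2) *$f(x_k)\ge f(z)$ for all $k$. This is automatic when $z\in X$.*

(B3) *$\epsilon=\|x_0-z\|+M\|g_0\|^q\le\rho$, where $M=(1+q)\kappa/(cq)$.*

*Then, for arbitrary positive parameters $\mu_k$, the iterates remain in $\mathcal B_\epsilon(z)$, converge to a point $x^*$, and satisfy*

$$\|x_k-x^*\|\le\sum_{j\ge k}\|s_j\|\le M\|g_k\|^q, \tag{4.3}$$

$$\|g_{k+1}\|\le\mu_k\big((1+\theta)M\|g_k\|^q+\omega\|g_k\|\big). \tag{4.4}$$

*If also $\mu_k\le\bar\mu$ for all $k$ and $\omega\bar\mu<1$, then $g(x^*)=0$ and $f(x^*)=f(z)$.*

*Proof* By (B1), inequality (2.3) holds with

$$\varphi(v)=\frac{1+q}{q}\,\kappa^{1/(1+q)}v^{q/(1+q)} .$$

Moreover, $\varphi_k/c\le M\|g_k\|^q$ whenever $x_k\in\mathcal B_\rho(z)$. Put

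$$\Theta_k=\|x_k-z\|+\varphi_k/c .$$

We have $\Theta_0\le\epsilon$ by (B3). If $\Theta_k\le\epsilon$, then Proposition 4.1 applies and gives $\Theta_{k+1}\le\Theta_k$. Hence all iterates lie in $\mathcal B_\epsilon(z)$, and (4.1) holds for all $k$. Summing (4.1) proves convergence and (4.3). Substitution in (1.6) gives (4.4).

If $\mu_k\le\bar\mu$, passing to the limit in (1.6) yields $\|g(x^*)\|\le\omega\bar\mu\|g(x^*)\|$. Thus $g(x^*)=0$ when $\omega\bar\mu<1$. Then (B1) and (B2) give $f(x^*)=f(z)$. □

Take $z\in X$, use (1.4) with $\eta>0$, and let $x_0$ be close to $z$. Then $\epsilon$ and all the $\mu_k$ are small. Hence $x^*\in X$, and (4.4) becomes

$$\|g_{k+1}\|\le C\|g_k\|^{\eta+q}. \tag{4.5}$$

The case $q=1$ recovers (1.3).

**Corollary 4.3** *Suppose that, near $\hat x\in X$, the gradient is Lipschitz continuous and $\|g(x)\|\ge\sigma d(x)$ for some $\sigma>0$. Let $\mu_k$ be given by (1.4) with any $\eta>0$. Suppose that the iterates satisfy* (D), *and either* (C1) *or* (C2) *with any $\theta\ge0$. If $x_0$ is sufficiently close to $\hat x$, then the iterates converge to some $x^*\in X$, and (1.3) and (3.7) hold.*

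*Proof* Let $L$ be the Lipschitz constant. Near $\hat x$ we have

$$\sigma d(x)\le\|g(x)\|\le Ld(x),\qquad f(x)-f^*\le\frac L2d(x)^2\le\frac{L}{2\sigma^2}\|g(x)\|^2 .$$

Thus Theorem 4.2 applies with $z=\hat x$ and $q=1$. By (4.3), the quantities $d_k$, $\|g_k\|$ and $\|x_k-x^*\|$ are bounded by constant multiples of one another. The assertions follow from (4.4). □

## 5 Convergence analysis for conjugate gradient iterates

The preceding rates count proximal iterations. They do not bound the work, since the Hessian of $F_k$ can be indefinite or nearly singular as $\mu_k\to0$. We now show that the work per subproblem stays bounded for a specific inner method.

Fix a restart length $m\ge1$. Put $y_0=x_k$, $h_j=\nabla F_k(y_j)$, and $w_j=h_{j+1}-h_j$. Each step length is given by one secant interpolation:

$$y_{j+1}=y_j+t_jp_j,\qquad t_j=-\frac{h_j^{\mathsf T}p_j}{p_j^{\mathsf T}(\nabla F_k(y_j+p_j)-h_j)}. \tag{5.1}$$

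We take $p_j=-h_j$ when $j$ is a multiple of $m$. The other directions are given by the formula of Hager and Zhang [6]:

$$p_{j+1}=-h_{j+1}+b_jp_j,\qquad b_j=\frac1{p_j^{\mathsf T}w_j}\Big(w_j-\frac{2\|w_j\|^2}{p_j^{\mathsf T}w_j}\,p_j\Big)^{\mathsf T}h_{j+1}. \tag{5.2}$$

The first $y_j$ that passes the acceptance test becomes $x_{k+1}$.

As shown in [6], whenever these directions are defined,

$$h_j^{\mathsf T}p_j\le-\tfrac78\|h_j\|^2 . \tag{5.3}$$

Indeed, with $\xi=\|w_j\|\,|p_j^{\mathsf T}h_{j+1}|/|p_j^{\mathsf T}w_j|$, formula (5.2) gives

$$h_{j+1}^{\mathsf T}p_{j+1}\le-\|h_{j+1}\|^2+\xi\|h_{j+1}\|-2\xi^2\le-\tfrac78\|h_{j+1}\|^2 .$$

**Theorem 5.1** *Assume the following:*

(G1) *The error bound (1.2) holds at $\hat x\in X$, and $\nabla^2f$ is Lipschitz continuous near $\hat x$.*

(G2) *$m\ge r$, where $r$ is the rank of $\nabla^2f(\hat x)$. For instance, $m=n$.*

(G3) *$\mu_k$ is given by (1.4) with $\eta>0$, and the test is* (C1), *or* (C2) *with $\theta>0$.*

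*If $x_0$ is sufficiently close to $\hat x$, then for every $k$ the iteration (5.1)–(5.2) is well defined and stops after at most*

$$J=m\lfloor\eta\rfloor+r$$

*steps. The proximal iterates converge to some $x^*\in X$ and satisfy (1.3) and (3.7).*

*Proof* If $r=0$, then $X$ contains a neighborhood of $\hat x$ by Proposition 2.2, and there is nothing to prove. Let $r\ge1$, and consider one subproblem with $x_k\notin X$ close to $\hat x$. Put

$$\epsilon=\|g_k\|,\qquad a_j=\|h_j\|,\qquad H=\nabla^2f(\bar x_k),\qquad A=H+\mu_kI,$$

and let $Q$ be the orthogonal projector onto the null space of $H$.

All constants below, including those in $O(\cdot)$, are independent of $x_k$. They may grow from one inner step to the next, which is harmless because at most $J+1$ steps are considered. We take $x_k$ so close to $\hat x$ that $\mu_k<1$ and $\epsilon$ is as small as needed.

By Proposition 2.2, $H$ has rank $r$, and its positive eigenvalues are at least some constant $\lambda>0$. By (2.1), $d(y)=O(\|g(y)\|)$ near $\hat x$. If $\|y-x_k\|=O(\epsilon)$, then $y$ and $\bar y$ are both within $O(\epsilon)$ of $\bar x_k$. Since the Hessian is Lipschitz continuous and $QH=0$, such points satisfy

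$$\nabla^2F_k(y)=A+O(\epsilon),\qquad Qg(y)=Q\big(g(y)-H(y-\bar y)\big)=O(\epsilon\|g(y)\|). \tag{5.4}$$

*Step 1. Until the test is passed, the iteration stays close to the range of $H$.* Let $j\le J$, and suppose that $y_0,\dots,y_{j-1}$ have been rejected. We show by induction that $y_j$ is defined and

$$\|y_j-x_k\|=O(\epsilon),\quad Q(y_j-x_k)=O(\epsilon^2),\quad a_j=O(\epsilon),\quad F_k(y_j)\le f(x_k). \tag{5.5}$$

The same induction establishes (5.6)–(5.10) at each rejected point. For $j=0$, (5.5) is clear.

Suppose that (5.5) holds and that $y_j$ is rejected. Then the gradient part of the test fails. For (C1), this means $a_j>\mu_k\epsilon$. For (C2), it means $a_j>\theta\mu_k\|y_j-x_k\|$, while $\epsilon=a_0\le a_j+O(\|y_j-x_k\|)$. In either case,

$$\mu_k\epsilon=O(a_j). \tag{5.6}$$

Hence $g(y_j)=h_j-\mu_k(y_j-x_k)=O(a_j)$. We claim that

$$Qh_j=O(\epsilon a_j),\qquad\tfrac78a_j\le\|p_j\|=O(a_j),\qquad Qp_j=O(\epsilon a_j). \tag{5.7}$$

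The first estimate follows from $Qh_j=Qg(y_j)+\mu_kQ(y_j-x_k)$ and (5.4)–(5.6). The lower bound on $\|p_j\|$ follows from (5.3). The remaining estimates are immediate at a restart. Otherwise they follow from (5.2), together with (5.7) and (5.9) at index $j-1$.

By (5.7),

$$p_j^{\mathsf T}Ap_j\ge\lambda(\|p_j\|^2-\|Qp_j\|^2)\ge\tfrac12\lambda\|p_j\|^2 .$$

By (5.4), the denominator in (5.1) equals $p_j^{\mathsf T}Ap_j+O(\epsilon a_j^2)$. In view of (5.3), $t_j$ is therefore defined and lies between two positive constants. Moreover,

$$t_jp_j^{\mathsf T}Ap_j=-h_j^{\mathsf T}p_j+O(\epsilon a_j^2).$$

Applying (5.4) along the step, we obtain

$$w_j=t_jAp_j+O(\epsilon a_j),\qquad p_j^{\mathsf T}h_{j+1}=O(\epsilon a_j^2),\qquad p_j^{\mathsf T}w_j\ge\tfrac12a_j^2 . \tag{5.8}$$

Thus $b_j$ is defined, and

$$a_{j+1}=O(a_j),\qquad b_j=O(a_{j+1}/a_j). \tag{5.9}$$

Finally, Taylor's theorem gives

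$$F_k(y_j)-F_k(y_{j+1})=-\tfrac12t_jh_j^{\mathsf T}p_j+O(\epsilon a_j^2)\ge\tfrac14t_ja_j^2 . \tag{5.10}$$

Relations (5.7), (5.9) and (5.10) imply (5.5) at index $j+1$. They also show that (D) holds with a constant independent of $x_k$.

*Step 2. Each cycle reduces the gradient by a factor $O(\epsilon)$.* Suppose that $y_0,\dots,y_J$ are all rejected. Consider a cycle that starts at one of the indices $0,m,\dots,m\lfloor\eta\rfloor$. In this step only, we number the iterates from the start of the cycle, keeping the value of $\epsilon$. Put $E=\epsilon a_0$. By (5.9), $\epsilon a_i=O(E)$ throughout the cycle.

We prove by induction on $l$ that, for $0\le i<l\le r$,

$$p_i^{\mathsf T}h_l=O(Ea_i),\qquad h_i^{\mathsf T}h_l=O(Ea_i),\qquad w_i^{\mathsf T}p_l=O(Ea_i)\ \text{ if }l<r. \tag{5.11}$$

For $i=l-1$, the first estimate is contained in (5.8). For $i<l-1$, we use (5.8), the symmetry of $A$, and the induction hypothesis:

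$$p_i^{\mathsf T}h_l=p_i^{\mathsf T}h_{l-1}+p_i^{\mathsf T}w_{l-1}=p_i^{\mathsf T}h_{l-1}+\frac{t_{l-1}}{t_i}\,w_i^{\mathsf T}p_{l-1}+O(\epsilon a_ia_{l-1})=O(Ea_i).$$

The second estimate follows from the first and (5.9), because $h_0=-p_0$ and $h_i=-p_i+b_{i-1}p_{i-1}$ for $0<i<r$.

For the third estimate, let $l<r\le m$, so that $p_l$ is given by (5.2). If $i=l-1$, then

$$w_i^{\mathsf T}p_l=-\frac{2\|w_i\|^2}{p_i^{\mathsf T}w_i}\,p_i^{\mathsf T}h_l=O(Ea_i).$$

If $i<l-1$, then the second estimate, (5.9), and the induction hypothesis give

$$w_i^{\mathsf T}p_l=-(h_{i+1}-h_i)^{\mathsf T}h_l+b_{l-1}w_i^{\mathsf T}p_{l-1}=O(Ea_i).$$

This proves (5.11).

The $r+1$ vectors $(I-Q)h_l/a_l$, $0\le l\le r$, lie in a space of dimension $r$, so their Gram matrix is singular. By (5.7), its diagonal entries are at least $1/2$. By (5.7) and (5.11), its $(i,l)$ entry is $O(E/a_l+\epsilon^2)$ for $i<l$.

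A singular matrix is not strictly diagonally dominant, so some off-diagonal entry has magnitude at least $1/(2r)$. For small $\epsilon$, this forces $a_l=O(E)$ for some $l\le r$. By (5.9), it follows that $a_r=O(\epsilon a_0)$, and that $a_m=O(\epsilon a_0)$ if the cycle is completed.

*Step 3. Conclusion.* Return to the original numbering. If $y_0,\dots,y_J$ were all rejected, then $\lfloor\eta\rfloor+1$ applications of Step 2 would give $a_J=O(\epsilon^{\lfloor\eta\rfloor+2})$. On the other hand, (5.6) gives $\beta\epsilon^{1+\eta}=O(a_J)$. Since $\lfloor\eta\rfloor+1>\eta$, these bounds are incompatible for small $\epsilon$.

Thus, for all $x_k$ in some ball about $\hat x$, the inner iteration stops within $J$ steps and satisfies (D) with a fixed $c$. By (2.1), $f$ satisfies the hypotheses of Corollary 4.3. If $x_0$ is close enough to $\hat x$, the induction in the proof of Theorem 4.2 keeps all the $x_k$ in this ball. Corollary 4.3 completes the proof. □

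*Remark* Under these hypotheses, accuracy $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ gradient evaluations. For $\eta<1$, each proximal iteration uses at most $2r$ of them, whatever the dimension $n$. With $m=n$, the method does not need to know $r$.

## 6 Global convergence

The global result in [8, Theorem 5.1] gives $g_k\to0$ for $\eta<2$, under line search and Lipschitz assumptions. Under (D) and (2.3), the iterates themselves converge.

**Theorem 6.1** *Let $x_0$ and the positive parameters $\mu_k$ be arbitrary. Suppose that the iterates satisfy* (D) *and have a cluster point $z$ at which (2.3) holds.*

(a) *The iterates converge to $z$, and $\sum_k\|s_k\|<\infty$.*

(b) *If* (C2) *holds for some $\theta\ge0$, and $\mu_k$ is given by (1.4) with $\eta\ge0$, then $g(z)=0$.*

(c) *If, in addition to the hypotheses of* (b), *$f$ is real analytic near $z$, then there are $q\in(0,1]$ and $C$ such that, for all large $k$,*

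$$\|g_{k+1}\|\le C\|g_k\|^{\eta+q},\qquad\|x_k-z\|\le C\|g_k\|^q .$$

*Proof* By (D), $f(x_{k+1})\le F_k(x_{k+1})\le f(x_k)$, so $f(x_k)$ decreases to $f(z)$. Hence $\Theta_k=\|x_k-z\|+\varphi_k/c$ tends to zero along a subsequence. Once $\Theta_k\le\rho$, Proposition 4.1 shows that $\Theta_k$ is nonincreasing from then on. Thus $x_k\to z$, and summing (4.1) proves (a).

In (b), the $\mu_k$ are bounded because the iterates converge. Hence $\|g_{k+1}\|\le(1+\theta)\mu_k\|s_k\|\to0$.

In (c), inequality (2.4) holds at $z$, and we apply Theorem 4.2 to a tail of the sequence. □

For an analytic function with bounded level sets, a cluster point always exists. Under (D) and (C2), the gradients then converge superlinearly for $\eta\ge1$, and faster than quadratically for $\eta\ge2$, from any starting point. The limit is stationary, but it need not be a minimizer.

## 7 Examples

In all the examples, $\mu_k$ is given by (1.4). The first three show that the restrictions in Theorem 3.1 are needed. They also show that (D) cannot be omitted from Corollary 4.3.

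**Example 7.1** (The tolerance) Let $f(a,b)=b^2/2$, $\theta\ge1$, and $\eta\in(0,2)$. Given $x_k=(a,b)$ with $b>0$ small, put

$$t=\frac{b}{2\sqrt{\mu_k}},\qquad b_+=\sqrt{\theta^2-1}\,\mu_kt,\qquad x_{k+1}=(a+t,b_+).$$

Then $0\le b_+\le b$, and

$$\|\nabla F_k(x_{k+1})\|^2\le\mu_k^2t^2+b_+^2+\mu_k^2(b-b_+)^2\le\theta^2\mu_k^2\|s_k\|^2 .$$

Also, $F_k(x_{k+1})=(\frac18+O(\mu_k))b^2<f(x_k)$. Thus (C2) holds.

For $\theta>1$, $d_{k+1}$ is a positive constant times $d_k^{1+\eta/2}$, so the order given by (1.5) is attained. For $\theta=1$, we have $x^*=x_1$, and the ratio $\|x_0-x^*\|/d_0\ge1/(2\sqrt{\mu_0})$ is unbounded as $d_0\to0$. In both cases (3.1) fails.

**Example 7.2** (The smoothness) Let

$$f(a,b)=\frac{a^2b^2}{2(a^2+b^2)},\qquad g(a,b)=\frac{(ab^4,\ a^4b)}{(a^2+b^2)^2},$$

with $f(0)=0$ and $g(0)=0$. A function of this kind is used in [17, Remark 2.19] to show that $X$ need not be a manifold.

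The gradient is Lipschitz continuous, since it is homogeneous of degree one and smooth away from the origin. The set $X$ is the union of the axes, and $f\ge d^2/4$ and $\|g\|\ge d/4$ everywhere.

Fix $\eta\in(0,2)$ and any $\theta>0$. For small $B_0>0$, define

$$B_{k+1}=\frac{\sqrt\beta}2B_k^{1+\eta/2},\qquad A_k=\frac1{2\sqrt\beta}B_k^{1-\eta/2}.$$

Let $x_k=(A_k,B_k)$ for even $k$, and $x_k=(B_k,A_k)$ for odd $k$. By symmetry, it suffices to examine even $k$. As $B_0\to0$, we have uniformly in $k$ that

$$\mu_k=\beta B_k^\eta(1+o(1)),\qquad s_k=(-A_k,0)+o(A_k),\qquad g_{k+1}=(B_{k+1},0)+o(B_{k+1}).$$

Since $B_{k+1}=\beta B_k^\eta A_k$, it follows that $\|\nabla F_k(x_{k+1})\|=o(\mu_k\|s_k\|)$. Moreover,

$$F_k(x_{k+1})=(\tfrac18+o(1))B_k^2,\qquad f(x_k)=(\tfrac12+o(1))B_k^2 .$$

Hence (C2) holds at every step when $B_0$ is small. Since $d_k=B_k$, the order is exactly $1+\eta/2$.

**Example 7.3** (The exponent) Let $f(x)=(x^2-1)^2$ on $\mathbb R$. Suppose that $\eta>2$, or that $\eta=2$ and $\beta<1/32$. For $x_k\ne1$ close to $1$, let $x_{k+1}$ minimize $F_k$ on $[-2,0]$. Then

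$$F_k(x_{k+1})\le F_k(-1)=(2+o(1))\beta|g_k|^\eta<(\tfrac1{16}+o(1))g_k^2=f(x_k).$$

Thus $x_{k+1}$ is close to $-1$ and $F_k'(x_{k+1})=0$, so both tests are passed. Furthermore, $|g_{k+1}|=(2+o(1))\mu_k$ is nonzero and smaller than $|g_k|/2$. By symmetry, the construction can be repeated indefinitely. The iterates alternate between neighborhoods of $1$ and $-1$, and they do not converge.

**Example 7.4** (The constant in Theorem 3.1) Let $f(x)=\alpha x^2$ and $\eta\in(0,2)$. For small $x_k$, the points

$$x_{k+1}=\frac{(1+2\alpha)\mu_k}{2\alpha+\mu_k}\,x_k\qquad\text{and}\qquad x_{k+1}=\frac{(1+\theta)\mu_k}{2\alpha+(1+\theta)\mu_k}\,x_k$$

satisfy (C1) and (C2) respectively, with equality in the gradient test. In both cases, $\alpha d_{k+1}/(\mu_kd_k)$ tends to the lower limit for $\Lambda$ in (A3).

**Example 7.5** (The order in Theorem 4.2) Let $f(x)=|x|^p$ with $p=1+1/q$, so that (2.4) holds at $z=0$. Let $\eta+q>1$, and take exact proximal steps from a small $x_0>0$. Then

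$$F_k(x_{k+1})\le F_k(0)=\tfrac12\mu_kx_k^2=o(x_k^p).$$

Hence $x_{k+1}=o(x_k)$, and (D) holds with $N=1$ and $c=1/(2p)$. The gradient $g_{k+1}=\mu_k(x_k-x_{k+1})$ is asymptotic to $\beta p^{-q}g_k^{\eta+q}$. Thus the exponent in (4.5) cannot be increased.

## 8 Final discussion

The order $1+\eta$ depends on keeping the proximal step comparable to the distance from the solution set. In [8], this comes from convexity. Theorem 3.1 derives it from the error bound and continuity of the Hessian, for $\theta<1$ and $\eta<2$. Proposition 4.1 obtains the corresponding bound from descent in the inner iteration. That argument allows every $\theta$ and $\eta$, needs no second derivatives, and extends to general Łojasiewicz exponents. With the error bound and a Lipschitz Hessian, Theorem 5.1 attains the same order with bounded work per proximal iteration.

The neighborhoods in Theorems 3.1 and 5.1 depend on the modulus of continuity of the Hessian, and in Theorem 5.1 also on the restart length. In the more degenerate case $q<1$, our rates count only proximal iterations, and we have not bounded the inner work.
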